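# A Short Regret Analysis of Adaptive Partitioning for Controlled Diffusion Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Xu and Yang proposed an adaptive-partition algorithm for learning to control a time-discretized diffusion with unbounded states and rewards of polynomial growth, and bounded its regret in terms of a zooming dimension. We give a short, self-contained proof of that bound, with the same assumptions, exponent, logarithmic factor and dependence on the horizon. We write the loss of an episode as one expectation and bound the integrand pointwise. No clipping recursion, classification of trajectories or matrix concentration inequality is needed. For a different localization radius, the same proof gives a smaller exponent.

## 1. Introduction

Reinforcement learning (RL) concerns the control of a system whose dynamics must be inferred from interaction. Its regret theory is most complete for finite models, and adaptive discretization extends much of that theory to compact metric spaces [3, 12]. Models in finance and operations research often lie beyond both settings, since wealth, prices and queue lengths are unbounded and rewards grow with them.

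Jin, Xu and Yang [6] treated such models when the state follows a time-discretized diffusion. Their algorithm, APL-Diffusion, learns drift and volatility on an adaptive partition of a large ball. Their analysis follows the pathwise scheme designed for bounded problems, and most steps of that scheme then need an extra argument to handle unboundedness. This leads to the following question:

> *Can the regret of APL-Diffusion be bounded without tracking unbounded value functions along the observed trajectories?*

### 1.1. Our work and contributions

We show that it can, and reprove the main theorem of [6] as Theorem 5.7. The regret over $K$ episodes of length $H$ is

$$
\widetilde{\mathcal O}(HK^\alpha),\qquad 
\alpha:=1-\frac{p^2-(m+1)^2(z+2)-(m+1)(2d_{\mathcal S}+2m+4)}{p(p+m+1)(z+2)+p(2d_{\mathcal S}+2m+4)}. \tag{1.1}
$$

Here the initial state has a finite $p$th moment, rewards grow with order $m+1$, the state has dimension $d_{\mathcal S}$, and $z$ is the maximum zooming dimension. Three changes shorten the proof.

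1. **One identity replaces the clipping recursion.** The loss of an episode is at most the expected sum of twice the Bellman surplus minus the suboptimality gap. A step can therefore contribute only if its action is nearly optimal. This also removes the need for block-wise gaps and for a Lipschitz estimate on $Q^*$.
2. **Localization is done inside the expectation.** Leaving the ball costs a $p$th moment. The only martingale left in the regret bound is built from block diameters, so its increments are bounded. This replaces the division of episodes into two classes in [6], the concentration results for the exiting class, and four estimates on sums of unbounded martingale differences.
3. **We estimate raw moments.** One scalar bound handles the reward and the first two moments of the increment. It replaces the auxiliary covariance estimator and the vector and matrix tail inequalities of [6]. It also avoids treating adaptively collected samples as conditionally independent.

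We use no result of [6]. Beyond the Bellman equations and elementary facts about Gaussian variables, we need only the inequalities of Markov and Azuma–Hoeffding.

The printed algorithm needs two corrections, which the original argument needs as well. The estimated kernel must be translated to the current block, and the constants in the bonus must be sufficiently large. Remark 3.1 gives the details.

### 1.2. Closely related literature

**Adaptive partition and zooming.** Zooming dimensions come from Lipschitz bandits [9, 13] and were brought to episodic RL in [3, 12]. The model, algorithm and notion of dimension below are those of [6]. Our optimism induction and our count of blocks scale by scale follow [6, 12]. The induction in Proposition 2.4 and the idea of locating the minimizing cell in Theorem 5.1 are from [6].

**Clipping and self-bounding.** Surplus clipping is due to Simchowitz and Jamieson [11] and underlies [3, 6, 12]. For finite models, Dann et al. [4] proved that surpluses may be clipped at a constant fraction of the gap. Theirs is the closest precedent for Lemma 5.3. We obtain that lemma from the performance-difference identity [8] and the self-bounding device of [7, 15, 16], in which the regret is subtracted from a multiple of its own upper bound.

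**Learning with unbounded states.** Recent work gives Bayesian regret bounds under Gaussian-process priors [5] and logarithmic regret for diffusions with parametric drift [2]. Those results rest on different hypotheses and do not cover (1.1).

Sections 2 and 3 describe the model and the algorithm. Section 4 treats the estimators and Section 5 the regret. The appendices contain the supporting proofs.

## 2. Mathematical set-up

Actions lie in a closed cube $\mathcal A\subset\mathbb R^{d_{\mathcal A}}$ centered at the origin. For a fixed $\Delta>0$, the state in $\mathbb R^{d_{\mathcal S}}$ satisfies

$$
X_{h+1}=X_h+\mu_h(X_h,A_h)\Delta+\sigma_h(X_h,A_h)\sqrt\Delta\,W_h,\qquad 1\le h<H,
$$

where the $W_h$ are independent standard Gaussian vectors. Given the past, the reward $R_h$ has a law depending only on $(h,X_h,A_h)$, with mean $\bar R_h(X_h,A_h)$. Each episode draws a fresh initial state $X_1\sim\Xi$ and fresh noise.

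Put $\Sigma_h=\sigma_h\sigma_h^\top$ and $T_hU(x,a)=\mathbb E[U(X_{h+1})\mid X_h=x,A_h=a]$, with $T_H=0$. We use the Euclidean norm for vectors and the Frobenius norm for matrices. For a fixed integer $m\ge0$, write

$$
\langle x\rangle=1+\|x\|,\qquad \omega(x,y)=(1+\|x\|^m+\|y\|^m)\|x-y\|,\qquad [U]=\sup_{x\ne y}\frac{|U(x)-U(y)|}{\omega(x,y)}.
$$

### 2.1. Value functions and evaluation criterion

For a randomized Markov policy $\pi$, let $V_h^\pi(x)$ be the expected reward from step $h$ onward, starting at $x$. All value functions at step $H+1$ are zero. The optimal values satisfy

$$
Q_h^*=\bar R_h+T_hV_{h+1}^*,\qquad V_h^*(x)=\sup_{a\in\mathcal A}Q_h^*(x,a).
$$

The suboptimality gap is $\mathrm{Gap}_h(x,a)=V_h^*(x)-Q_h^*(x,a)\ge0$. If episode $k$ starts at $X_1^k$ and uses the policy $\pi^k$, then

$$
\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(X_1^k)-V_1^{\pi^k}(X_1^k)\big).
$$

### 2.2. Standing assumptions

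The following hypotheses, taken from [6], are in force throughout.

**Assumption 2.1 (Dynamics).** The maps $\mu_h$ and $\sigma_h$ are Lipschitz in $(x,a)$ with constants $\ell_\mu$ and $\ell_\sigma$, and have norm at most $L_0$ at $(0,0)$. For some $\lambda>0$, $\Sigma_h\succeq\lambda I$ everywhere.

**Assumption 2.2 (Rewards).** We have $|\bar R_h(0,0)|\le L_0$ and

$$
|\bar R_h(x,a)-\bar R_h(y,a')|\le\ell_r(1+\|x\|^m+\|y\|^m)(\|x-y\|+\|a-a'\|).
$$

Conditionally on any state and action, $\mathbb E\,e^{t(R_h-\bar R_h)}\le e^{\theta t^2/2}$ for all $t\in\mathbb R$.

**Assumption 2.3 (Initial law).** $\mathbb E\|X_1\|^p<\infty$ for a positive integer $p$ with
$$p^2>(m+1)^2(d_{\mathcal S}+d_{\mathcal A}+2)+(m+1)(2d_{\mathcal S}+2m+4).$$

### 2.3. Properties of the dynamics and value functions

**Proposition 2.4.** *There are constants $M_p,\Lambda\ge1$ such that, for all $h,x,a$ and under any policy,*

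$$
\mathbb E\|X_h\|^p\le M_p,\qquad |Q_h^*(x,a)|\le\Lambda(1+\|x\|^{m+1}),\qquad [V_h^*]\le\Lambda .
$$

See Appendix A for the proof.

**Constants.** The letter $C$ denotes a constant that may change between occurrences. It may depend on the dimensions, $\mathcal A$, $\Delta$, the constants above, and the diameter $D$ introduced below. In Section 5 and Appendix C it may also depend on the tuning constants of the algorithm and on $c,c_0$ from Definition 5.4. It never depends on $K$, on the confidence level $\delta$, or on the radius $\rho$. As in [6], it depends on $H$ only through the moment, regularity and tuning constants.

## 3. Algorithm design

Fix $\delta\in(0,\frac12]$ and $1\le\rho\le M_p^{1/p}K$. Set

$$
\iota=\log(2HK^2/\delta)>1,\qquad \mathcal S_1=\{x:\|x\|\le\rho\}.
$$

**Blocks.** Tile $\mathbb R^{d_{\mathcal S}}\times\mathcal A$ by a grid of closed cubes of diameter $D$. The cubes meeting $\mathcal S_1\times\mathcal A$ are the *roots*, and $\bar Z_\rho$ is their union. A *block* is a root or a dyadic subcube of one.

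A block $B$ has diameter $r=r(B)$ and state projection $\Gamma_{\mathcal S}(B)$ with center $\tilde x(B)$. If ${}^oB$ is its root, put $w=\langle\tilde x({}^oB)\rangle$. Then $C^{-1}w\le\langle x\rangle\le Cw$ on ${}^oB$, and $w\le C\rho$. Each root has a splitting parameter $g$, shared by its descendants.

**Algorithm 1 (APL-Diffusion [6]).** For each $h$, the partition $\mathcal P_h^0$ consists of the roots, which hold no samples. Blocks in the current partition are called *active*. Episode $k$ has three stages.

1. *Selection.* At step $h$, choose $B_h^k$ to maximize $\overline Q_h^{k-1}(B)$ among the $B\in\mathcal P_h^{k-1}$ with $X_h^k\in\Gamma_{\mathcal S}(B)$, breaking ties by a fixed rule. Draw $A_h^k$ uniformly from the action projection of $B_h^k$. If no block qualifies, draw $A_h^k$ uniformly from $\mathcal A$ and record nothing.
2. *Splitting.* Add the observed reward and, if $h<H$, the increment $X_{h+1}^k-X_h^k$ to the samples of $B_h^k$. If its new sample count $n$ satisfies $g/\sqrt n\le r$, replace it by its $2^{d_{\mathcal S}+d_{\mathcal A}}$ children, each of which inherits all its samples. The result is $\mathcal P_h^k$.
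3. *Estimation.* For $h=H,\dots,1$, compute (3.1)–(3.3) below.

**Model estimators.** Suppose $B\in\mathcal P_h^k$ holds $n\ge1$ samples, with increments $I_1,\dots,I_n$. Let $\widehat R$ be their average reward, and put

$$
\hat\nu_1=\frac1n\sum_iI_i,\qquad \hat\nu_2=\frac1n\sum_iI_iI_i^\top,\qquad \widehat\mu\Delta=\hat\nu_1,\qquad \widehat\Sigma\Delta=\hat\nu_2-\hat\nu_1\hat\nu_1^\top .
$$

Let $\bar T_h^kU(B)$ be the mean of $U$ under $\mathcal N(\tilde x(B)+\widehat\mu\Delta,\widehat\Sigma\Delta)$, with $\bar T_H^k=0$.

**Value estimators.** A *cell* is an inclusion-minimal set among the state projections of the active blocks. Its center is $\tilde x(S)$. Take constants $\widetilde C_h\ge\Lambda$ and $C_h\ge2\widetilde C_h$. For roots $B$, initialize

$$
\overline Q_h^0(B)=\widetilde V_h^0(\Gamma_{\mathcal S}(B))=\widetilde C_h\big(1+(\|\tilde x(B)\|+D)^{m+1}\big),\qquad \overline V_h^0(x)=\widetilde C_h(1+\|x\|^{m+1}).
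$$

A block without samples keeps its initial value, and a new cell inherits $\widetilde V_h^{k-1}$ from its parent. With $\Pi$ the projection onto $\mathcal S_1$, the updates are

$$
\overline Q_h^k(B)=\widehat R+\bar T_h^k\overline V_{h+1}^k(B)+b_h^k(B), \tag{3.1}
$$

$$
\widetilde V_h^k(S)=\min\Big\{\widetilde V_h^{k-1}(S),\ \max_{B\in\mathcal P_h^k:\ S\subseteq\Gamma_{\mathcal S}(B)}\overline Q_h^k(B)\Big\}, \tag{3.2}
$$

$$
\overline V_h^k(x)=\begin{cases}\min_S\big\{\widetilde V_h^k(S)+C_h\,\omega(x,\tilde x(S))\big\},&x\in\mathcal S_1,\\[2pt] \overline V_h^k(\Pi x)+C_h\,\omega(x,\Pi x),&x\notin\mathcal S_1.\end{cases} \tag{3.3}
$$

**Bonus and splitting parameter.** Only the orders of $b_h^k$ and $g$ matter. Define the error scale

$$
e_h^k(B)=\sqrt{\iota/n}+w^mr+\mathbb I_{\{h<H\}}\,\iota^{m/2}w^m\Big(wr+\frac{w^2\iota}{\sqrt n}\Big).
$$

With $\kappa_0$ the constant fixed after Theorem 4.2, we require that for some constant $\kappa_1$,

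$$
\kappa_0\,e_h^k(B)\le b_h^k(B)\le\frac g{\sqrt n}+\kappa_1\iota^{m/2}w^{m+1}r,\qquad D\le g\le\kappa_1\iota^{m/2+1}w^{m+2}. \tag{3.4}
$$

**Remark 3.1 (The parameters of [6]).** In the notation of [6], $g=g_1$ and

$$
b_h^k=\text{R-UCB}+\text{R-BIAS}+\mathbb I_{\{h<H\}}\big(\text{T-UCB}+L_V\,\text{T-BIAS}\big).
$$

The definitions there give $\text{R-UCB}=\sqrt{\theta\iota/n}$ and $\text{R-UCB}+\text{T-UCB}\le g_1/\sqrt n$. Up to constant factors, they also give

$$
\text{R-BIAS}\asymp Lw^mr,\qquad \text{T-BIAS}\asymp wr,\qquad L_V\asymp\overline C_{\max}\iota^{m/2}w^m,
$$

$$
\text{T-UCB}\asymp L_Vw^2\iota/\sqrt n,\qquad g_1\asymp L_Vw^2\iota .
$$

The inputs $\theta$, $L$ and $\overline C_{\max}$ are upper bounds for quantities of the model, so they may be enlarged. The bonus increases with each of them, and $\kappa_0$ does not depend on the values supplied. Hence (3.4) holds once these inputs are large enough. Some enlargement is needed in [6] too: its $L=\max\{\ell_\mu,\ell_\sigma\}$ is used as a bound for $\ell_r$, and its reward tail estimate requires $2\theta$ in place of $\theta$.

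The other correction concerns the Gaussian kernels printed in [6], which are laws of the increment. We have translated them by $x$ and by $\tilde x(B)$ so that they are laws of the next state, as the Bellman equation requires.

## 4. Concentration inequalities of the estimators

### 4.1. Properties of the adaptive partition

**Lemma 4.1.** *At each step $h$, a block is selected in at most $2g^2/r^2$ episodes. Suppose an active block $B$ holds $n\ge1$ samples, the $i$th of which was collected in a block of diameter $r_i$. Then $\frac1n\sum_ir_i\le6r$. If $B$ is not a root, then also $g/\sqrt n\le2r$.*

See Appendix B.1 for the proof.

### 4.2. Concentration of the one-step estimate

**Theorem 4.2.** *There is a constant $C_*\ge1$ and an event $\mathcal E$ of probability at least $1-\delta$ on which*

$$
\big|\widehat R+\bar T_h^kU(B)-\bar R_h(x,a)-T_hU(x,a)\big|\le C_*(1+[U])\,e_h^k(B)
$$

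*for all $h,k$, all $B\in\mathcal P_h^k$ holding a sample, all $(x,a)\in B$, and all functions $U$ with $[U]<\infty$.*

Appendix B.2 contains the proof. The only tuning condition it uses is $g\ge D$, so $C_*$ does not depend on the tuning constants. We set $\kappa_0=C_*(1+\Lambda)$.

## 5. Regret analysis

### 5.1. Properties of the value estimators

**Theorem 5.1.** *On $\mathcal E$, for all $h$ and $0\le k\le K$,*

$$
\overline V_h^k\ge V_h^*,\qquad |\overline V_h^k(x)|\le C\langle x\rangle^{m+1},\qquad [\overline V_h^k]\le C .
$$

Define the *surplus* in episode $k$ by

$$
\mathrm{Sur}_h^k(x,a)=\overline V_h^{k-1}(x)-\bar R_h(x,a)-T_h\overline V_{h+1}^{k-1}(x,a).
$$

**Proposition 5.2.** *There is a constant $\kappa_2$ such that the following holds on $\mathcal E$ for all $h,k$. For every $(x,a)$,*
$$\mathrm{Sur}_h^k(x,a)\le\kappa_2\langle x\rangle^{m+1}.$$
*If $x\in\mathcal S_1$, $B$ is the block that step $h$ of episode $k$ would select at $x$, and $(x,a)\in B$, then*

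$$
\mathrm{Sur}_h^k(x,a)\le\kappa_2\,\iota^{m/2}\langle x\rangle^{m+1}r(B).
$$

Appendices C.1 and C.2 prove these two statements.

### 5.2. Upper bound via self-bounding

Call step $h$ of episode $k$ *charged* if $X_h^k\in\mathcal S_1$ and

$$
\mathrm{Gap}_h(X_h^k,A_h^k)\le2\kappa_2\,\iota^{m/2}\langle X_h^k\rangle^{m+1}r(B_h^k).
$$

Let $Y_k\in[0,HD]$ be the sum of $r(B_h^k)$ over the charged steps of episode $k$. Write $\mathbb E_k$ for expectation given $X_1^k$ and the first $k-1$ episodes.

**Lemma 5.3.** *On $\mathcal E$, for every $k$,*

$$
V_1^*(X_1^k)-V_1^{\pi^k}(X_1^k)\le C\iota^{m/2}\rho^{m+1}\,\mathbb E_kY_k+C\rho^{m+1-p}\sum_{h=1}^H\mathbb E_k\|X_h^k\|^p .
$$

*Proof.* Under $\mathbb E_k$, the functions $\overline V_h^{k-1}$ and the policy $\pi^k$ are fixed, and the states have finite moments of every order. Telescoping gives

$$
(\overline V_1^{k-1}-V_1^{\pi^k})(X_1^k)=\mathbb E_k\sum_h\mathrm{Sur}_h^k(X_h^k,A_h^k),\qquad (V_1^*-V_1^{\pi^k})(X_1^k)=\mathbb E_k\sum_h\mathrm{Gap}_h(X_h^k,A_h^k).
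$$

By Theorem 5.1, the first quantity is at least the second. Therefore

$$
(V_1^*-V_1^{\pi^k})(X_1^k)\le\mathbb E_k\sum_h\big(2\,\mathrm{Sur}_h^k-\mathrm{Gap}_h\big)(X_h^k,A_h^k).
$$

Proposition 5.2 bounds the fixed functions $\mathrm{Sur}_h^k$ at every state, so it applies inside this expectation. There are three cases.

- At a charged step, the summand is at most $C\iota^{m/2}\rho^{m+1}r(B_h^k)$.
- At an uncharged step with $X_h^k\in\mathcal S_1$, it is negative.
- If $\|X_h^k\|>\rho$, it is at most $2\kappa_2\langle X_h^k\rangle^{m+1}\le C\rho^{m+1-p}\|X_h^k\|^p$, because $\rho\ge1$ and $p>m+1$. ∎

### 5.3. Regret composition

**Definition 5.4 (Near-optimal set and zooming dimension [6]).** Let $\bar g(\delta,x)\ge c_0\,\iota^{m/2}\langle x\rangle^{m+1}$ be a weight, where $c_0>0$, and put

$$
Z_h^{r,\rho}=\{(x,a)\in\bar Z_\rho:\ \mathrm{Gap}_h(x,a)\le\bar g(\delta,x)(H+1)r\}.
$$

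Let $N_r(Z)$ be the largest size of a subset of $Z$ whose pairwise distances exceed $r$. For $c>0$, define

$$
z_{h,c}=\inf\big\{d>0:\ N_r(Z_h^{r,\rho})\le c\,\rho^{d_{\mathcal S}}r^{-d}\ \text{ for all }0<r\le D,\ \rho>D\big\},\qquad z=\max_hz_{h,c}.
$$

The weight used in [6] qualifies, since it dominates a constant multiple of $L_V\cdot\text{T-BIAS}/r$ evaluated at distance $\|x\|+D$ from the origin. As in [6], $c$ is taken large enough that $z\le d_{\mathcal S}+d_{\mathcal A}$.

**Lemma 5.5.** *On every sample path and for every $r_0>0$,*

$$
\sum_{k=1}^KY_k\le H\big(Kr_0+C\iota^{m+2}\rho^{d_{\mathcal S}+2m+4}\,r_0^{-z-1}\big).
$$

This counting statement is proved in Appendix C.3. Together with Lemma 5.3, it bounds the regret for any radius.

**Theorem 5.6.** *With probability at least $1-3\delta$, for every $r_0>0$,*

$$
\mathrm{Regret}(K)\le CH\iota^{m/2}\rho^{m+1}\Big(Kr_0+\iota^{m+2}\rho^{d_{\mathcal S}+2m+4}r_0^{-z-1}+\sqrt{K\iota}\Big)+\frac{CHK\rho^{m+1-p}}{\delta}. \tag{5.1}
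$$

*Proof.* The variables $\mathbb E_kY_k-Y_k$ are martingale differences bounded by $HD$ in absolute value. By the Azuma–Hoeffding inequality [1], their sum exceeds $HD\sqrt{2K\log(1/\delta)}$ with probability at most $\delta$.

By Proposition 2.4 and Markov's inequality, $\sum_{k,h}\mathbb E_k\|X_h^k\|^p$ exceeds $HKM_p/\delta$ with probability at most $\delta$.

On $\mathcal E$ and outside these two events, sum Lemma 5.3 over $k$ and apply Lemma 5.5. ∎

We now insert the radius chosen in [6].

**Theorem 5.7 (Main theorem of [6]).** *Let Assumptions 2.1–2.3 hold. Run APL-Diffusion with parameters satisfying (3.4) and with*

$$
\rho=M_p^{1/p}K^\beta,\qquad \beta=\frac{p+(m+1)(z+2)}{p(p+m+1)(z+2)+p(2d_{\mathcal S}+2m+4)}.
$$

*Let $\alpha$ be as in (1.1), and put $\alpha'=1-(p-m-1)\beta$. Then $\alpha'<\alpha<1$, and with probability at least $1-3\delta$,*

$$
\mathrm{Regret}(K)\le CHK^{\alpha}\Big(\log\frac{2HK^2}{\delta}\Big)^{\frac{3m}2+2}+C\delta^{-1}HK^{\alpha'} .
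$$

The last term is of lower order in $K$. A term of order $\delta^{-1}K^{\alpha'}$ also occurs in [6], where it is absorbed into the symbol $\lesssim$.

*Proof.* Put $q=m+1$, $\tau=z+2$, $\chi=2d_{\mathcal S}+2m+4$ and $N=(p+q)\tau+\chi$. Then $p\beta=(p+q\tau)/N<1$, so $\rho$ lies in the range allowed in Section 3. Take $r_0=K^\gamma$, where

$$
\gamma=\frac{\chi\beta-1}{\tau}=\frac{q\chi-p(p+q)}{pN}.
$$

Substitution gives

$$
1+\gamma+q\beta=1+\frac qp-p\beta=1-\frac{p^2-q^2\tau-q\chi}{pN}=\alpha ,
$$

and $\alpha<1$ by Assumption 2.3. The four terms of (5.1) carry the following powers of $K$:

$$
\alpha,\qquad\alpha-d_{\mathcal S}\beta,\qquad\tfrac12+q\beta,\qquad\alpha'=1+q\beta-p\beta .
$$

The third is below $\alpha$ because $\gamma>-1/\tau\ge-\frac12$. The fourth is below $\alpha$ because $\beta<1/p$. The largest power of $\iota$ is $3m/2+2$. ∎

**Remark 5.8 (Comparison with the original rate).** The bound (5.1) allows a better radius. Take $\beta_*=1/(p\tau+\chi-d_{\mathcal S})$, $\rho=M_p^{1/p}K^{\beta_*}$ and $r_0=K^{-p\beta_*}$. Every term of (5.1) then has exponent at most

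$$
\alpha_*=1-\frac{p-m-1}{p(z+2)+d_{\mathcal S}+2m+4}.
$$

This is smaller than $\alpha$, since

$$
\frac{pN}{\beta_*}(\alpha-\alpha_*)=p^2d_{\mathcal S}+q(q\tau+\chi)\big(p(\tau-1)+\chi-d_{\mathcal S}\big)>0 .
$$

The proof of (5.1) used only $p>m+1$, so that weaker moment condition already gives sublinear regret. As $p\to\infty$, both exponents tend to $(z+1)/(z+2)$, the rate familiar from compact spaces [3, 12].

## Appendix A. Technical details in Section 2

*Proof of Proposition 2.4.* Fix $h<H$ and $a$, and let $F(x)=x+\mu_h(x,a)\Delta+\sigma_h(x,a)\sqrt\Delta\,W_h$. By Assumption 2.1,

$$
\langle F(x)\rangle\le C\langle x\rangle\langle W_h\rangle,\qquad\|F(x)-F(y)\|\le C\|x-y\|\langle W_h\rangle. \tag{A.1}
$$

Whatever the actions, the first inequality gives $\langle X_j\rangle\le\langle X_h\rangle\prod_{h\le i<j}C\langle W_i\rangle$. The product is independent of $X_h$ and has finite moments of every order. This proves the moment bound. Since $|\bar R_j(x,a)|\le C\langle x\rangle^{m+1}$, it also proves the bound on $Q_h^*$.

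The two inequalities in (A.1) together give $\mathbb E\,\omega(F(x),F(y))\le C\omega(x,y)$. The Bellman equation then yields $[V_h^*]\le\ell_r+C[V_{h+1}^*]$, and backward induction finishes the proof. ∎

## Appendix B. Technical details in Section 4

### B.1. Proof of Lemma 4.1

We first show that every active block satisfies $n<g^2/r^2$ between episodes. This holds initially. Since $g\ge D\ge r$, a selection raises the count to less than $g^2/r^2+1\le2g^2/r^2$. If the block is not split, the claim holds by the splitting rule. If it is split, the claim holds for the children because $2g^2/r^2<g^2/(r/2)^2$.

Thus the count just after a selection is at most $2g^2/r^2$. This bounds the number of selections, and it also gives $r_i\le g\sqrt{2/i}$.

For a root, every $r_i$ equals $r$. Any other block has a parent of diameter $2r$ that was split, so $g/\sqrt n\le2r$. Hence

$$
\frac1n\sum_{i=1}^nr_i\le\frac{2\sqrt2\,g}{\sqrt n}\le6r.\qquad∎
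$$

### B.2. Proof of Theorem 4.2

**Step 1: a scalar deviation bound.** Fix $h$, an integer $n\le K$ and a deterministic block $B$. Let $J_k$ indicate that episode $k$ is one of the first $n$ episodes with $B_h^k\supseteq B$. Whenever $B$ is active with $n$ samples, they come from exactly these episodes. The value of $J_k$ is known when $A_h^k$ is chosen, and the conditional expectations in this step are taken at that moment.

Put $I=X_{h+1}^k-X_h^k$. Let $\zeta_k$ be one of the following, minus its conditional mean:

- the reward;
- a fixed entry of $I/w$;
- a fixed entry of $II^\top/w^2$.

When $J_k=1$, the vector $I/w$ is conditionally Gaussian with mean and covariance bounded by $C$. In the first two cases, the conditional mean of $e^{t\zeta_k}$ is therefore at most $e^{Ct^2}$ for all $t$, by Assumption 2.2 for the reward. In the third case, $\zeta_k^2e^{t_0|\zeta_k|}$ has bounded conditional mean for a small constant $t_0>0$. The inequality $e^y\le1+y+y^2e^{|y|}$ then gives the same estimate for $|t|\le t_0$.

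For such $t$, we get $\mathbb E\exp\sum_kJ_k(t\zeta_k-Ct^2)\le1$. Since $\sum_kJ_k\le n$, Markov's inequality applied with $\pm t$ gives

$$
\mathbb P\Big(\Big|\sum_kJ_k\zeta_k\Big|>Ctn+u/t\Big)\le2e^{-u}\qquad(t,u>0).
$$

By Lemma 4.1, an active block has $r\ge D/(2\sqrt K)$. There are at most $C\rho^{d_{\mathcal S}}K^{(d_{\mathcal S}+d_{\mathcal A})/2}$ such blocks. As $\rho\le M_p^{1/p}K$, the choice $u=C\iota$ makes the total failure probability, over all $h,n,B$ and entries, at most $\delta$.

Take $t=\sqrt{\iota/n}$ in the first two cases and $t=t_0/\sqrt n$ in the third. On the resulting event $\mathcal E$, the average $\frac1n|\sum_kJ_k\zeta_k|$ is at most $C\sqrt{\iota/n}$ in the first two cases and $C\iota/\sqrt n$ in the third.

**Step 2: the moments.** Work on $\mathcal E$ and fix $(x,a)\in B$. The conditional means of the reward, of $I$ and of $II^\top$ are the functions

$$
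\bar R_h,\qquad\nu_1=\mu_h\Delta,\qquad\nu_2=\nu_1\nu_1^\top+\Sigma_h\Delta .
$$

On the root of $B$, they are Lipschitz with constants $Cw^m$, $C$ and $Cw$, respectively. The $i$th sample was taken within distance $r_i$ of $(x,a)$, and $\frac1n\sum_ir_i\le6r$. Evaluate these functions at $(x,a)$ and put $\varepsilon=wr+w^2\iota/\sqrt n$. Then

$$
|\widehat R-\bar R_h|\le C\big(w^mr+\sqrt{\iota/n}\big),\qquad\|\hat\nu_1-\nu_1\|\le C\big(r+w\sqrt{\iota/n}\big),\qquad\|\hat\nu_2-\nu_2\|\le C\varepsilon. \tag{B.1}
$$

The first bound settles the case $h=H$. For $h<H$, the bounds $\|\nu_1\|\le Cw$ and $r\le D$ give

$$
\|\widehat\Sigma\Delta-\Sigma_h\Delta\|\le\|\hat\nu_2-\nu_2\|+2\|\nu_1\|\,\|\hat\nu_1-\nu_1\|+\|\hat\nu_1-\nu_1\|^2\le C\varepsilon .
$$

**Step 3: coupling.** Let $G$ and $\widehat G$ be the positive semidefinite square roots of $\Sigma_h\Delta$ and $\widehat\Sigma\Delta$. If $Gv=sv$ and $\widehat G\hat v=\hat s\hat v$, then

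$$
\hat v^\top(\widehat G^2-G^2)v=(\hat s+s)\,\hat v^\top(\widehat G-G)v,\qquad\hat s+s\ge\sqrt{\lambda\Delta}.
$$

Squaring and summing over two orthonormal eigenbases gives the classical estimate [10, 14]

$$
\|\widehat G-G\|\le\|\widehat G^2-G^2\|/\sqrt{\lambda\Delta}\le C\varepsilon .
$$

With one standard Gaussian vector $W$, set $X=x+\nu_1+GW$ and $\widehat X=\tilde x(B)+\hat\nu_1+\widehat GW$. These have the true and the estimated next-state laws, and $\|X-\widehat X\|\le C\varepsilon\langle W\rangle$. By (B.1),

$$
\|\hat\nu_1\|^2+\|\widehat G\|^2=\operatorname{tr}\hat\nu_2\le Cw^2\iota,
$$

so $\langle X\rangle$ and $\langle\widehat X\rangle$ are both at most $Cw\sqrt\iota\,\langle W\rangle$. Therefore

$$
|\bar T_h^kU(B)-T_hU(x,a)|\le[U]\,\mathbb E_W\,\omega(X,\widehat X)\le C[U]\,\iota^{m/2}w^m\varepsilon .
$$

Adding the reward bound in (B.1) proves the theorem. ∎

## Appendix C. Technical details in Section 5

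The cells tile $\Gamma_{\mathcal S}(\bar Z_\rho)$, and the state projection of each active block is a union of cells. This holds initially, and each split preserves it: splitting $B$ subdivides $\Gamma_{\mathcal S}(B)$ if that set is a cell, and otherwise leaves the cells unchanged.

### C.1. Proof of Theorem 5.1

For $k=0$, the claims follow from the initialization and Proposition 2.4.

**Optimism.** We show that $\widetilde V_h^k(S)\ge V_h^*$ on each cell $S$ and that $\overline V_h^k\ge V_h^*$. Both hold for $k=0$. We induct upward on $k$ and downward on $h$.

If an active block $B$ holds a sample, then Theorem 4.2 and (3.4) give

$$
\overline Q_h^k(B)\ge\widehat R+\bar T_h^kV_{h+1}^*(B)+\kappa_0e_h^k(B)\ge Q_h^*(x,a)\qquad\text{for }(x,a)\in B.
$$

If $B$ holds no sample, the initialization gives the same conclusion.

Let $x$ be interior to a cell $S$. For each $a$, an active block containing $(x,a)$ has a state projection containing $S$. The maximum in (3.2) is thus at least $V_h^*(x)$, and so is $\widetilde V_h^{k-1}(S)$ by induction. By continuity, $\widetilde V_h^k(S)\ge V_h^*$ on all of $S$. Since $[V_h^*]\le C_h$, the two lines of (3.3) in turn give $\overline V_h^k\ge V_h^*$.

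**Regularity.** Let $x\in\mathcal S_1$. The values $\widetilde V_h^k$ never increase with $k$, so using a cell that contains $x$ in (3.3) gives $\overline V_h^k(x)\le C\langle x\rangle^{m+1}$.

Let $s$ be the center of a cell attaining the minimum at $x$. If $\|s\|\ge4\|x\|$, then optimism and $C_h\ge2\widetilde C_h$ give

$$
C\langle x\rangle^{m+1}\ge V_h^*(s)+C_h\,\omega(x,s)\ge-\widetilde C_h(1+\|s\|^{m+1})+\tfrac32\widetilde C_h\|s\|^{m+1}.
$$

Hence $\|s\|\le C\langle x\rangle$ in every case.

For $t\ge1$, the function $\omega$ is $Ct^m$-Lipschitz on $\{\|x\|,\|y\|\le t\}$. On $\mathcal S_1\cap\{\|x\|\le t\}$, the minimum in (3.3) may be restricted to centers of norm at most $Ct$. Thus $\overline V_h^k$ is $Ct^m$-Lipschitz there.

The second line of (3.3) is valid for every $x$, and $\Pi$ is $1$-Lipschitz and does not increase norms. So $\overline V_h^k$ is $Ct^m$-Lipschitz on the whole ball of radius $t$. Taking $t=\max\{1,\|x\|,\|y\|\}$ gives $[\overline V_h^k]\le C$. The growth bound follows because $|\overline V_h^k(0)|\le C$. ∎

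### C.2. Proof of Proposition 5.2

Theorem 5.1, Assumption 2.2 and (A.1) bound each of the three terms of the surplus by $C\langle x\rangle^{m+1}$. This proves the first claim. It also proves the second when $B$ is a root, since then $r=D$.

Suppose $B$ is not a root, so that it holds samples and $k\ge2$. Choose a cell $S$ with $x\in S\subseteq\Gamma_{\mathcal S}(B)$. Every block in the maximum (3.2) for $S$ competes with $B$ at $x$, so $\widetilde V_h^{k-1}(S)\le\overline Q_h^{k-1}(B)$. By (3.3),

$$
\overline V_h^{k-1}(x)\le\overline Q_h^{k-1}(B)+Cw^mr .
$$

Apply Theorem 4.2 with $U=\overline V_{h+1}^{k-1}$, for which $[U]\le C$. Then use (3.4) and the bound $g/\sqrt n\le2r$ from Lemma 4.1:

$$
\mathrm{Sur}_h^k(x,a)\le Cw^mr+Ce_h^{k-1}(B)+b_h^{k-1}(B)\le Cb_h^{k-1}(B)\le C\iota^{m/2}w^{m+1}r .
$$

Finally, $w\le C\langle x\rangle$. ∎

### C.3. Proof of Lemma 5.5

Fix $h$ and a diameter $r=2^{-j}D$, and put $\kappa=\max\{1,2\kappa_2/c_0\}$. If a block of diameter $r$ is selected at a charged step $h$, then it meets $Z_h^{\kappa r,\rho+D}$ at the point $(X_h^k,A_h^k)$. We claim that at most $C\rho^{d_{\mathcal S}}r^{-z}$ blocks of diameter $r$ meet this set.

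Suppose first that $\kappa r\le D$. By continuity in $d$, the inequality in Definition 5.4 holds at $d=z_{h,c}$. A maximal $\kappa r$-packing of the set therefore has at most $C\rho^{d_{\mathcal S}}r^{-z}$ points. The closed balls of radius $\kappa r$ around these points cover the set, and each ball meets at most $C$ blocks of diameter $r$. If instead $\kappa r>D$, there are at most $C\rho^{d_{\mathcal S}}$ blocks of diameter $r$ altogether. This proves the claim.

By Lemma 4.1 and (3.4), each of these blocks is selected at most $2g^2/r^2\le C\iota^{m+2}\rho^{2m+4}r^{-2}$ times. At step $h$, the diameter $r$ thus contributes at most

$$
C\iota^{m+2}\rho^{d_{\mathcal S}+2m+4}\,r^{-z-1}
$$

to $\sum_kY_k$. Over dyadic $r\ge r_0$, these bounds form a geometric series whose sum is at most twice the displayed expression at $r=r_0$. Diameters below $r_0$ contribute at most $Kr_0$ in total. Summing over $h$ completes the proof. ∎
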